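# Minimisation of Submodular Functions with Zeroth-Order Complexity Almost Linear in $1/\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study submodular function minimisation by zeroth-order methods that evaluate the Lovász extension. Let $L_0$ be its Lipschitz constant and let $r_0$ bound the initial distance to a minimiser. Farzin, Pun, Braun, Summers and Shames reach expected error $\epsilon$ with $O((nr_0L_0/\epsilon)^2)$ evaluations, and general-purpose methods need $O(n(r_0L_0/\epsilon)^2)$. We show that $(nr_0L_0/\epsilon)^{1+o(1)}$ evaluations suffice whenever $1\le r_0L_0/\epsilon\le\sqrt n$. For functions bounded by $M$, the count is $(nM/\epsilon)^{1+o(1)}$ whenever $L_0\le\epsilon\le M$. The method samples kinks of the Lovász extension, and the curvature of the Gaussian smoothing absorbs the resulting noise.

## I. INTRODUCTION

The problem considered here is
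$$\min_{S\subseteq[n]}f(S),\tag{1}$$
where $f$ is submodular, $f(\emptyset)=0$ and $n\ge2$. We seek a random set whose expected value exceeds the minimum $f^\ast$ by at most $\epsilon$. Submodular function minimisation (SFM) is equivalent to minimising the convex Lovász extension $f^L$ over $[0,1]^n$ [2]. Cutting-plane methods solve it with $\tilde O(n^2)$ values of $f$ [3], and $O(n^2\log n)$ values suffice for an exact solution [4]. If $|f|\le M$, then $\tilde O(nM^2/\epsilon^2)$ values suffice [6], which improves on [5].

Zeroth-order (ZO) methods work with values of $f^L$. Theorem 1 of [1] applies the Gaussian random oracle of [7] and uses $O(n^2r_0^2L_0^2/\epsilon^2)$ such values. Sharper two-point estimators give $O(nr_0^2L_0^2/\epsilon^2)$ [8]. For general Lipschitz convex functions on a ball, this rate is optimal up to a logarithm when $r_0L_0/\epsilon\le\sqrt n$ [9].

We show that Lovász extensions can be minimised faster. Up to a subpolynomial factor, our method needs
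$$\frac{nr_0L_0}{\epsilon}+\frac{\sqrt n\,r_0^2L_0^2}{\epsilon^2}\qquad\text{or}\qquad\frac{nM}{\epsilon}\Big(1+\frac{L_0}{\epsilon}\Big)\tag{2}$$
evaluations, whichever is smaller. The first bound improves on [8] by a factor of order $\min\{r_0L_0/\epsilon,\sqrt n\}$. The second improves on [6] by a factor of order $\min\{M/\epsilon,M/L_0\}$. As in Theorem 1 of [1], we count evaluations of $f^L$. One such evaluation may cost $n$ values of $f$, so we claim no improvement in the number of set evaluations.

Several ingredients have earlier sources. Acceleration with randomised smoothing is from [10], and estimating gradients relative to an anchor is from [11]. Binary search for sparse estimates of subgradient differences appears in [5], [6]. Our recursion draws on inexact proximal acceleration [12], Hessian-driven damping [13] and the extragradient inequality [14]. The noise analysis uses a comparison theorem of Bizeul and Klartag [15]. The new parts are the kink oracle, the absorption lemma and the recursion that combines them.

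*Outline:* Section II collects background material. Section III presents the method and proves the complexity bound. Section IV gives two examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\chi_S$ is the characteristic vector of $S$. The vectors $U,U'$ are independent standard Gaussians in $\mathbb R^n$. For a pair $e=\{i,j\}$ with $i<j$, put $a_e=\chi_{\{i\}}-\chi_{\{j\}}$ and $x_e=\langle a_e,x\rangle$. The Bregman divergence is $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$. Arithmetic is exact.

## II. PRELIMINARIES

### A. The Lovász Extension and Its Kinks

Sort $x\in\mathbb R^n$ so that $x(j_1)\ge\dots\ge x(j_n)$, and let $g(x)$ have entries
$$g(x)(j_k)=f(\{j_1,\dots,j_k\})-f(\{j_1,\dots,j_{k-1}\}).$$
Then $f^L(x)=\langle g(x),x\rangle$ is convex and positively homogeneous, with subgradient $g(x)$. Its minimum on $[0,1]^n$ is $f^\ast$. Thresholding $x\in[0,1]^n$ at a uniform level gives a set of expected value $f^L(x)$ [2], [16].

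Let $L_0\le B$ be known constants with
$$\|g(x)\|\le L_0,\qquad\|g(x)\|_1\le B\quad\text{for all }x.$$
One can take $B=\sqrt nL_0$. If $|f|\le M$, one can take $B=4M$ [16], reducing $L_0$ to $B$ if necessary.

Suppose a line $p+td$ crosses the hyperplanes $\{x_e=0\}$ one at a time. We call a crossing $(e,t)$ a *kink*. At a kink, $g$ jumps by $\Delta_e\operatorname{sign}(d_e)a_e$, where
$$\Delta_e=f(A\cup\{i\})+f(A\cup\{j\})-f(A)-f(A\cup\{i,j\})\ge0$$
and $A$ is the set of coordinates above the tied pair. The slope of $\psi(t)=f^L(p+td)$ jumps by $\Delta_e|d_e|$.

**Lemma 1.** Let $\phi\ge0$ be a tent function. The *mass* $\int\phi\,d\psi'$ can be computed with three evaluations. With $O(\log n)$ evaluations, one can draw a kink with probability proportional to its contribution to the mass.

*Proof.* On an interval where $\phi$ is affine, $\int\phi\,d\psi'=[\phi\psi'-\phi'\psi]$. Hence the mass is a second difference of $\psi$. The at most $n^2$ crossing times are known without queries, and between them $\psi'$ is a difference quotient. So each partial mass costs $O(1)$ evaluations, and bisection draws the kink. ∎

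### B. Gaussian Smoothing

For $X\sim\mathcal N(x,\rho^2I)$, let $w_e(X)$ be the density of $X_e$ at zero times $E[\Delta_e\mid X_e=0]$. This quantity is linear in the density of $X$, so it extends to mixtures of Gaussians. Put $H(X)=\sum_ew_e(X)a_ea_e^\top$.

A *Gaussian line* is a process $X(t)=p+td+\rho_tU$ of one of two kinds:

- $\rho_t=\rho$. Here we set $\sigma_e(t)=d_e$.
- $\rho_t=t\rho$ with $t>0$, and $p$ has distinct coordinates. Here we set $\sigma_e(t)=-p_e/t$.

**Lemma 2.** Along a Gaussian line, the expected jumps of $g$ and of the slope due to the pair $e$ have densities $w_e(X(t))\sigma_e(t)a_e$ and $w_e(X(t))\sigma_e(t)^2$ in $t$. Moreover, for $X\sim\mathcal N(x,\rho^2I)$, the matrix $H(X)$ is the Hessian of $x\mapsto Ef^L(x+\rho U)$, and
$$\|H(X)\|\le L_0/\rho,\qquad\operatorname{tr}H(X)\le B\,E\|U\|_\infty/\rho.$$

*Proof.* This is a case of Rice's formula. Crossing times are almost surely distinct. If $e$ crosses at time $t$, then $\dot X_e=\sigma_e(t)$. The crossing time is a function of $U_e$, and a change of variables shows that its density is $|\sigma_e(t)|$ times the density of $X(t)_e$ at zero. This gives both jump densities. Lines of the first kind then identify the Hessian. Gaussian integration by parts gives $H(X)=E[g(X)U^\top]/\rho$, and the two bounds follow. ∎

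We use the following standard facts.

- **(F1)** A $1$-Lipschitz function of $U$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** A density proportional to $e^{-G/\tau}$, with $G$ $1$-strongly convex, has covariance at most $\tau I$ (Brascamp–Lieb).
- **(F3)** There are absolute constants $c,C>0$ such that $\log Ee^Y\le C\,EY^2$ for every centred log-concave real variable with $EY^2\le c$ (Borell).
- **(F4)** Consider independent centred vectors of norm at most $a$ and total second moment at most $v$. Their sum has norm at least $t$ with probability at most $2e^{-t^2/(2v+2at/3)}$ [17].

**Lemma 3** ([15, Theorem 1.5 and Corollary 1.6])**.** Let $X$ be an isotropic log-concave vector in $\mathbb R^n$, and let $\mathsf N:\mathbb R^n\to[0,\infty)$ be convex and positively homogeneous. Then $E\,\mathsf N(U)\le C\log n\cdot E\,\mathsf N(X)$ for an absolute constant $C$.

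## III. MAIN RESULTS

**Theorem 1.** Let $x_0\in[0,1]^n$ and $r_0\in[1,\sqrt n]$ be given, with $\|x_0-x^\ast\|\le r_0$ for a minimiser $x^\ast$ of $f^L$ on $[0,1]^n$. Let $\epsilon>0$ and $T=\max\{1,r_0B/(\sqrt n\epsilon)\}$. Algorithm 2 returns a set $S$ with $Ef(S)\le f^\ast+\epsilon$. Its expected number of evaluations of $f^L$ is at most
$$\Big(n+\frac{\sqrt n\,r_0B}{\epsilon}+\frac{r_0^2L_0B}{\epsilon^2}\Big)\exp\Big(O\big(\sqrt{\log(nT)\log\log(3nT)}\big)\Big).\tag{3}$$

For $\epsilon\le r_0L_0$, the choice $B=\sqrt nL_0$ gives the first bound in (2). For $\epsilon\le M$, the choices $B=4M$ and $r_0=\sqrt n$ give the second.

The idea is as follows. Gradient differences are sums of kink normals $a_e$, and the smoothed Hessian is built from the same normals. Sampling kinks therefore produces noise whose covariance is dominated by the Hessian. Such noise is harmless even when its norm is too large for the usual analysis of acceleration. The Hessian must dominate the noise along the whole segment from the anchor, so we also average the objective along that segment.

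### A. Smoothed Models

Put $F=f^L/B$ and $L=L_0/B\le1$, and from now on let $g,w_e,H$ refer to $F$. Thus $\|g\|_1\le1$ and $\|g\|\le L$. Rescale all points by $\sqrt n/r_0$. The domain becomes the cube $\mathcal C=[0,\sqrt n/r_0]^n$, of diameter at most $n$, and $\|x_0-x^\ast\|^2\le n$. By homogeneity, it suffices to find $y\in\mathcal C$ with $EF(y)-F(x^\ast)\le1/T$.

For a large absolute constant $C_1$, set
$$\Lambda=\lceil C_1\log(nT)\rceil,\quad\bar k=30+\Big\lceil\sqrt{\tfrac{\log(nT)}{\log\Lambda}}\Big\rceil,\quad q=\Lambda^{\bar k},\quad\theta=\frac1{4q},\quad\bar T=q^{10}T.$$
Any fixed power of $q$ fits into the last factor of (3). We use $q\ge\Lambda^{30}$ freely to absorb constants and small powers of $\Lambda$. A quantity is *negligible* if it is at most $(nTq)^{O(1)}2^{-\Lambda/2}$. For large $C_1$, this is below any prescribed fixed power of $1/(nTq)$.

Let $s_j=\theta2^{-j}$ and $I_j=[s_j,2s_j]$. The random step $s$ is drawn by choosing $j$ uniformly in $[\Lambda]$ and then a uniform point of $I_j$. Its mean $\eta$ lies in $[\theta/\Lambda,3\theta/(2\Lambda)]$.

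Let $\Xi=U+\lambda U'$, where $\lambda$ is independent of $U,U'$ and has density $1-|\lambda|$ on $[-1,1]$. Both $E\|U\|_\infty$ and $E\|\Xi\|_\infty$ are at most $\Lambda/4$.

**Definition 1** (Model)**.** A *model* has an anchor $y\in\mathcal C$, a known vector $b$, a radius $\rho\in[1/(q^4T),4q\sqrt n]$ and weight $\omega=n/\rho$. It is the function
$$\Phi(x)=\langle b,x-y\rangle+\omega E\big[D_F(\ell_x(s),\ell_x(0))/s\big],$$
where the random line $\ell_x$ is independent of $s$ and has one of two forms.

- *Inner model:* $\ell_x(s)=o+\alpha\Xi+s(x-y)$. The pair $(o,\alpha)$ is bounded, is independent of $\Xi$, can be sampled without queries, and has $\alpha\ge\theta\rho$.
- *Outer model:* $\ell_x(s)=y+s(x-y+\rho\Xi)$. The coordinates of $y$ differ pairwise by at least $2^{-\Lambda/2}$.

We have
$$\nabla\Phi(x)=b+\omega E[g(\ell_x(s))-g(\ell_x(0))],$$
so $b=\nabla\Phi(y)$ for an inner model. With $\dot\ell_x$ the direction of the line, define
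$$m(x)=\omega E\langle g(\ell_x(s))-g(\ell_x(0)),\dot\ell_x\rangle\ge0.$$

By homogeneity, $\Phi(x)$ equals an affine function plus $\omega EF(x+Z)$, where $Z=\ell_x(s)/s-x$. The vector $Z$ does not depend on $x$, and it has the form $o'+\alpha'\Xi$ with $\alpha'\ge\rho$. This has two consequences.

First, $\Phi(x)=E\Phi_0(x+\rho U)$ for a convex $\Phi_0$, and $\|\nabla^2\Phi\|\le nL/\rho^2$.

Second, let $\rho<4\sqrt n$, $y'\in\mathcal C$, and let $b'$ be known. Then
$$\Psi(x)=\langle b',x-y'\rangle+\frac1qE_s\big[D_\Phi(y'+s(x-y'),y')/s\big]\tag{4}$$
is an inner model with anchor $y'$ and radius $q\rho$. Its line starts at $y'+Z$.

For a model of radius $\rho$, write $\tau=1/(\rho\bar T)\le q^{-6}$.

### B. Absorption of Noise

**Lemma 4.** Let $\Phi$ be a model with $\rho\le1$, and fix $x,\bar x\in\mathbb R^n$. Let $\xi_1,\dots,\xi_N$ be independent copies of a centred vector $\xi$ with
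$$N\,E\xi\xi^\top\preceq\frac{\tau\rho}{\sqrt q}\nabla^2\Phi(x),\qquad N\,E\big[\|\xi\|^2;\ \|\xi\|>\sqrt\tau/\Lambda\big]\le n\tau.$$
Then
$$E\sup_z\Big\{\Big\langle\sum_i\xi_i,z-\bar x\Big\rangle-D_\Phi(z,x)-\tfrac12\|z-\bar x\|^2\Big\}\le\Lambda n\tau.$$

*Proof.* Write $D=D_\Phi(\cdot,x)$ and $H=\nabla^2\Phi(x)$. Let $\pi$ be a log-concave measure with mean $z_0$ and covariance $0\prec\Sigma\preceq\tau I$, and put $d=E_\pi D+n\tau$. We first show that
$$\operatorname{tr}(H\Sigma)\le9\Lambda^6d/\rho.\tag{5}$$

Let $\mathsf N$ be the gauge of $\{z:D(z_0+z)\le2d\}$. Since $D(z_0)\le d$, convexity gives $\mathsf N(z)\le1+D(z_0+z)/d$. Hence $E_\pi\mathsf N(z-z_0)\le2$, and Lemma 3 gives $E\,\mathsf N(\Sigma^{1/2}U)\le\Lambda$.

A gauge is a supremum of functions $\langle v,\cdot\rangle_+$, so its Lipschitz constant is at most $\sqrt{2\pi}$ times its Gaussian mean. By (F1), $\mathsf N(\Sigma^{1/2}U)>\Lambda^3$ has probability at most $e^{-\Lambda^2}$. Since $D$ is $2\omega L$-Lipschitz, it follows that
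$$E\,D(z_0+\Lambda^{-3}\Sigma^{1/2}U)\le3d.\tag{6}$$

Put $A=(\rho^2I+\Lambda^{-6}\Sigma)^{1/2}$. The subgradient inequality for $\Phi_0$ at $x+\rho U$, followed by integration by parts, gives
$$E\Phi(z_0+\Lambda^{-3}\Sigma^{1/2}U)=E\Phi_0(z_0+AU)\ge\Phi(x)+\langle\nabla\Phi(x),z_0-x\rangle+\rho\operatorname{tr}(H(A-\rho I)).$$
As $\rho,\tau\le1$, we have $A-\rho I\succeq\Lambda^{-6}\Sigma/3$. Together with (6), this proves (5).

Now define
$$G_i(\vartheta)=\tau\log\int\exp\Big(\frac{\langle\vartheta,z-\bar x\rangle-\frac iND(z)-\frac12\|z-\bar x\|^2}{\tau}\Big)\frac{dz}{(2\pi\tau)^{n/2}}.$$
Let $\pi_{i,\vartheta}$ be the probability measure proportional to the integrand, and let $\Sigma$ be its covariance. By (F2), $\nabla^2G_i(\vartheta)=\Sigma/\tau\preceq I$. Jensen's inequality gives
$$G_i(\vartheta)\le G_{i-1}(\vartheta)-E_{\pi_{i,\vartheta}}D/N.$$

If $\|\xi\|\le\sqrt\tau/\Lambda$, then (F3) gives $D_{G_i}(\vartheta+\xi,\vartheta)\le C\xi^\top\Sigma\xi/\tau$. Otherwise this divergence is at most $\|\xi\|^2/2$. The hypotheses and (5) therefore give
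$$E\,G_i(\vartheta+\xi)\le G_i(\vartheta)+(E_{\pi_{i,\vartheta}}D+2n\tau)/N\le G_{i-1}(\vartheta)+2n\tau/N.$$
Since $G_0(0)=0$, we obtain $E\,G_N(\sum_i\xi_i)\le2n\tau$.

Finally, bound the exponent from below by a quadratic around its maximiser. This shows that the supremum in the lemma exceeds $G_N(\sum_i\xi_i)$ by at most $\frac{n\tau}2\log(1+n/\rho^2)\le\Lambda n\tau/2$. ∎

### C. The Kink Oracle

Fix a model $\Phi$ and a point $x\in\mathcal C$. Set
$$W=n(1+L\bar T),\qquad N=\lceil q^{12}W/\rho\rceil,\qquad\mu=\frac{\max\{1,\rho\}}{q\bar T}.$$
Let $\phi$ be the tent on $[1/2,2]$ with apex $\phi(1)=1$. Its integral is $3/4$, and its mass along a line is $\psi(2)-3\psi(1)+2\psi(1/2)$.

For $1\le j<\Lambda$, consider $X_j(t)=\ell_x(s_jt)/s_j$ on $[1/2,2]$. It has two useful descriptions.

- It equals $p_t+\alpha_t\Xi$, where $(p_t,\alpha_t)$ is independent of $\Xi$ and $\alpha_t\ge\rho/2$.
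- It is a mixture of Gaussian lines with parameter $\rho$. For an outer model, condition on $\lambda,U'$. For an inner model, also condition on $o,\alpha$, split the remaining Gaussian into $\rho U$ and an independent remainder, and condition on the remainder.

The function $\sigma_e(t)$ is the same for all lines in this mixture. A label $(e,t)$ in block $j$ produces the *packet*
$$\frac j\Lambda\cdot\frac{\sigma_e(t)}{\sigma_e(t)^2/\mu+q\rho}\,a_e.\tag{7}$$

Let $Y$ be the sum of the packets produced by running the following two samplers independently for each $j<\Lambda$.

*Sampler 1.* Draw the parameters of a Gaussian line from the mixture. Draw $U$ and compute the $\phi$-mass $M_0$. Then make $k=\lceil\omega(M_0+\Lambda L\rho)/(N\mu)\rceil$ trials with the same parameters. Each trial draws a fresh $U$ and computes its mass $M'$. With probability $\min\{1,\omega M'/(kN\mu)\}$, it outputs a kink $(e,t)$ drawn by Lemma 1.

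*Sampler 2.* Draw $t$ with density $4\phi/3$, and draw $p_t,\alpha_t,U,U'$. Compute the mass $M'$ of the line $\lambda\mapsto p_t+\alpha_t(U+\lambda U')$ for the tent $1-|\lambda|$. With probability $\min\{1,3qnM'/(4N\alpha_t^2)\}$, draw a kink $(e,\lambda)$ by Lemma 1. Then output $(e,t)$ with probability $1/k_e$, where
$$k_e=\frac2{1+\lambda^2}+\Big(\frac{\lambda\,(p_t)_e}{\alpha_t(1+\lambda^2)}\Big)^2\ge1.$$

The oracle returns $\mathrm{Oracle}(\Phi,x)=b+\sum_{i=1}^NY_i$, where the $Y_i$ are independent copies of $Y$. We write $\mathsf C$ for the number of evaluations made by the procedure under discussion, and set
$$\varpi=\frac n{q^{13}\bar TW},\qquad\mathcal E(x)=qn\tau+\frac{m(x)}{q^{10}}.$$

**Lemma 5.** Let $\nu=\mathrm{Oracle}(\Phi,x)-\nabla\Phi(x)$. Then $\|E\nu\|\le\tau$ and $\varpi E\mathsf C\le\mathcal E(x)$. Moreover, for every fixed $\bar x$,
$$E\sup_z\big\{-2\langle\nu,z-\bar x\rangle-D_\Phi(z,x)-\|z-\bar x\|^2\big\}\le\mathcal E(x).\tag{8}$$

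*Proof.* **Block identities.** Let $\bar g_j$ be the average of $Eg(\ell_x(s))$ over $s\in I_j$. Summation by parts gives
$$\frac1\Lambda\sum_{j\le\Lambda}\bar g_j=\bar g_\Lambda+\sum_{j<\Lambda}\frac j\Lambda(\bar g_j-\bar g_{j+1}).\tag{9}$$
Integration by parts and Lemma 2 give
$$\bar g_j-\bar g_{j+1}=\int\phi(t)\sum_ew_e(X_j(t))\sigma_e(t)a_e\,dt.\tag{10}$$

The vector $\bar g_\Lambda-Eg(\ell_x(0))$ is negligible. For an inner model, its norm is at most $2^{1-\Lambda}n/\rho$ by Lemma 2. For an outer model, Markov's inequality shows that the order of the coordinates changes before $s=2s_\Lambda$ with negligible probability.

For the Gaussian line $X$ drawn by Sampler 1 in block $j$, let $\bar M_j$ be its expected mass over $U$, and let $H_j=\int\phi(t)H(X(t))\,dt$. Then
$$\|H_j\|\le\frac{2L}\rho,\quad\operatorname{tr}H_j\le\frac\Lambda\rho,\quad\omega\sum_jE\bar M_j\le\Lambda m(x),\quad\omega\sum_jEH_j\preceq2\Lambda\nabla^2\Phi(x).\tag{11}$$
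The first two bounds follow from Lemma 2. The third follows by applying (9) to the non-decreasing slope along $\ell_x$. For the fourth, the component of $\Phi$ with $s=s_jt$ has Hessian $\omega tH(X_j(t))$. The support of block $j$ corresponds to $I_j\cup I_{j+1}$, and each interval has probability $1/\Lambda$ and is used at most twice.

**Mean.** First ignore the truncation of the acceptance probabilities at one. By Lemma 2, Sampler 1 outputs $(e,t)$ with intensity
$$\frac\omega N\phi(t)w_e(X_j(t))\frac{\sigma_e(t)^2}\mu.$$

For Sampler 2, put $X=p_t+\alpha_t(U+\lambda U')$. On the hyperplane $X_e=0$, Gaussian conditioning gives $E[(U'_e)^2\mid X]=k_e$. Apply Lemma 2 conditionally on $U'$ and then average. The slope jumps of the pair $e$ have density $\alpha_t^2k_ew_e(X)$ in $\lambda$. The tent is the density of $\lambda$, and $n=\omega\rho$. So the output intensity is
$$\frac\omega N\phi(t)w_e(X_j(t))\,q\rho.$$
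The sum of the two intensities cancels the denominator in (7). By (9) and (10), the mean is $\nabla\Phi(x)$ up to a negligible vector.

Truncation only lowers the intensities. In Sampler 1, the total loss is at most $\frac\omega{N\mu}E(M'-M_0-\Lambda L\rho)_+$. The mass is $6L\rho$-Lipschitz in $U$, so this is negligible by (F1). In Sampler 2, $M'\le2\alpha_t\|U'\|_\infty$, so truncation requires $\|U'\|_\infty>q$, and the loss is again negligible. Every packet has norm at most
$$\sqrt{\mu/(q\rho)}=\sqrt{\max\{1,\rho\}\tau}\,/q.\tag{12}$$
Hence $E\nu$ is negligible, and in particular $\|E\nu\|\le\tau$.

**Cost.** By (11), the expected number of trials is $O(N\Lambda+(\Lambda m(x)+\Lambda^2nL)/\mu)$, and $nL/\mu\le N$. Each trial costs $O(\log n)$ evaluations. Thus $E\mathsf C\le q^{13}W/\rho+q^2\bar Tm(x)$, which gives the cost bound.

**Fluctuations.** Let $\mathcal S_i$ collect the line parameters and the values $M_0$ used by Sampler 1 in $Y_i$. Put $\xi_i=Y_i-E[Y_i\mid\mathcal S_i]$, $\nu_2=\sum_i\xi_i$ and $\nu_1=\nu-\nu_2$.

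Sampler 2 contributes a constant to $E[Y_i\mid\mathcal S_i]$. By Cauchy–Schwarz, block $j$ of Sampler 1 contributes a vector of norm at most $(\omega/N)\sqrt{\bar M_j\|H_j\|}$. Using (11) and $\omega L\le W$, we get
$$E\|\nu_1\|^2\le\|E\nu\|^2+\frac{2\Lambda^2\omega L}{\rho N}m(x)\le n\tau+\frac{m(x)}{q^{11}}.\tag{13}$$

Given $\mathcal S_i$, the trials are independent and each yields at most one packet. Integrating the outer product of (7) against the intensities, and using (11), gives
$$N\,E\xi_i\xi_i^\top\preceq2\Lambda\mu\nabla^2\Phi(x),\qquad E[\|\xi_i\|^2\mid\mathcal S_i]\le\frac{2\Lambda^2\mu n}{\rho^2N}.\tag{14}$$

The supremum in (8) is at most
$$2\|\nu_1\|^2+\sup_z\{-2\langle\nu_2,z-\bar x\rangle-D_\Phi(z,x)-\tfrac12\|z-\bar x\|^2\}.$$
If $\rho>1$, the last supremum is at most $2\|\nu_2\|^2$, whose mean is at most $n\tau$ by (14).

If $\rho\le1$, then $\mu=\tau\rho/q$, and the conditional second moment in (14) is at most $\tau/q^2$. By (12) and (F4),
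$$\Pr(\|\xi_i\|\ge t\sqrt\tau/q)\le2e^{-t/4}\qquad(t\ge1).$$
So the vectors $-2\xi_i$ satisfy the hypotheses of Lemma 4, and the mean of the last supremum is at most $\Lambda n\tau$. In both cases, (13) completes the proof. ∎

### D. Recursive Solver

Let $\mathcal K\subseteq\mathcal C$ be a closed convex set containing the anchor and the centre $c$ given to the algorithm below. Define
$$\zeta=(q+\tfrac12)\eta,\quad\kappa=\frac{2q}\zeta,\quad Q=\frac{1-\zeta}{2q-\zeta},\quad a=1-Q,\quad\beta=\zeta a.$$
These constants satisfy $0<Q<1/2$ and
$$2q\le\kappa\le8\Lambda q,\quad\kappa\eta\le2,\quad\tfrac1{8\Lambda}\le\beta<1,\quad1-\beta=2qQ,\quad\kappa\beta+1-\beta=2q.\tag{15}$$

---
**Algorithm 1** Recursive solver

$\mathrm{Step}(\Phi,y_t,c_t)$, for a model with $\rho<4\sqrt n$:

1. Set $\hat b=\mathrm{Oracle}(\Phi,y_t)$.
2. Form $\Psi$ by (4) with $y'=y_t$ and $b'=\zeta\hat b/q$.
3. Set $(z_t,c_t^+)=\mathrm{Solve}(\Psi,c_t)$.
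4. Draw $s$. Return $y_{t+1}=y_t+s(z_t-y_t)$ and $c_t^+$.

$\mathrm{Solve}(\Phi,c)$, for an inner model with anchor $y$ and vector $b$:

1. If $\rho\ge4\sqrt n$, set $v=\mathrm{Proj}_{\mathcal K}(c-ab)$, $z=y+\frac a2(v-y)$ and $\hat\delta=\mathrm{Oracle}(\Phi,z)-b$. Return $z$ and $c^+=\mathrm{Proj}_{\mathcal K}(c-ab-\hat\delta)$.
2. Otherwise, draw a geometric variable $J\ge1$ with mean $\kappa$, and set $y_0=y$, $c_0=c$.
3. For $0\le t<J$, set $(y_{t+1},c_t^+)=\mathrm{Step}(\Phi,y_t,c_t)$ and $c_{t+1}=c_t^++(c-c_t^+)/(\kappa-1)$.
4. Return $z=y_J$ and $c^+=c_{J-1}^+$.
---

All iterates lie in $\mathcal K$. The *depth* of a model is the least $k\ge0$ with $q^k\rho\ge4\sqrt n$. It is at most $\bar k$, because $q^{\bar k}\ge q^{30}nT$.

Fix $u\in\mathcal K$ and put $V(x)=\langle\nabla\Phi(x),x-u\rangle$. For an inner model, define
$$\begin{aligned}\mathcal L_\Phi(z)&=V(z)-QV(y)+\Phi(z)-\Phi(y)\\&=a\langle b,y-u\rangle+2\langle b,z-y\rangle+\langle\nabla\Phi(z)-b,z-u\rangle+D_\Phi(z,y).\end{aligned}\tag{16}$$

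**Lemma 6.** Let $\Phi$ be an inner model of depth $k$, and let $\gamma_\Phi=(5\Lambda)^kq^3n\tau$. The output of $\mathrm{Solve}(\Phi,c)$ has the form $z=(1-h)y+hv$ with $v\in\mathcal K$. Here $h\in(0,1]$ depends only on the draws of $s$ and $J$ in Algorithm 1. For every fixed $u\in\mathcal K$,
$$E\Big[\mathcal L_\Phi(z)-\frac{m(z)}4+\frac h{16}\|v-c\|^2+2^{-k}\varpi\mathsf C\Big]\le\frac{\|u-c\|^2-E\|u-c^+\|^2}2+\gamma_\Phi.\tag{17}$$

*Proof.* We use induction on $k$.

**Base case.** Here $h=a/2\le1/2$. Put $\delta=\nabla\Phi(z)-b$, so that $D_\Phi(z,y)\le\langle\delta,z-y\rangle=m(z)$. Since $v-z=(1/h-1)(z-y)$, formula (16) gives
$$\mathcal L_\Phi(z)\le\langle ab+\delta,v-u\rangle.$$
The two projection inequalities give the extragradient bound
$$\langle ab+\hat\delta,v-u\rangle\le\tfrac12\big(\|u-c\|^2-\|u-c^+\|^2-\|v-c\|^2+\|\hat\delta\|^2\big).$$
Since $\|\nabla^2\Phi\|\le1/16$, we have $\|\delta\|^2\le m(z)/16$. For the same reason, (8) with $\bar x$ equal to the query point gives $E\|\hat\delta-\delta\|^2\le\frac32\mathcal E(z)$. Adding the bias and cost bounds of Lemma 5, the total error is at most $m(z)/16+3\mathcal E(z)\le m(z)/4+\gamma_\Phi$.

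**One step.** Let $\Phi$ be any model, inner or outer, of depth $k\ge1$, and assume (17) for $\Psi$. Condition on the history before step $t$. Write
$$b_t=\nabla\Phi(y_t),\quad\nu=\hat b-b_t,\quad d=z_t-y_t=h_t(v_t-y_t),$$
$$\delta=\nabla\Phi(y_{t+1})-b_t,\quad D=D_\Phi(y_{t+1},y_t),$$
and define
$$A_t=V(y_{t+1})-(1-\beta)V(y_t)+2q\big(\Phi(y_{t+1})-\Phi(y_t)\big).$$
Expanding, and using $(2q+1)\eta=2\zeta$, we have
$$\begin{aligned}E_sA_t&=\beta\langle b_t,y_t-u\rangle+2\zeta\langle b_t,d\rangle+E_s[\langle\delta,y_t-u\rangle+s\langle\delta,d\rangle+2qD],\\q\mathcal L_\Psi(z_t)&=\beta\langle\hat b,y_t-u\rangle+2\zeta\langle\hat b,d\rangle+E_s[\langle\delta,y_t-u\rangle+\langle\delta,d\rangle+D/s].\end{aligned}$$
Also $qm_\Psi(z_t)=E_s\langle\delta,d\rangle$, $\langle\delta,d\rangle\ge0$ and $1/s\ge4q$. Subtracting and applying Jensen's inequality gives
$$\mathcal L_\Psi(z_t)-\frac{m_\Psi(z_t)}4\ge\frac{E_sA_t}q+\frac\beta q\langle\nu,y_t-u\rangle+\Big(2+\frac1q\Big)\langle\nu,\eta d\rangle+2D_\Phi(y_t+\eta d,y_t).\tag{18}$$

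Put $\bar x=y_t+\eta h_t(c_t-y_t)$. This point is independent of $\nu$, because $h_t$ is. Split
$$\eta d=(\bar x-y_t)+\eta h_t(v_t-c_t).$$
In expectation, the first part and the term $\langle\nu,y_t-u\rangle$ contribute at least $-4n\tau$ to (18). For the second part, apply (8) conditionally on $h_t$, at the point $y_t+\eta d$. This gives
$$E\Big[\Big(2+\frac1q\Big)\langle\nu,\eta h_t(v_t-c_t)\rangle+2D_\Phi(y_t+\eta d,y_t)+2\eta^2h_t\|v_t-c_t\|^2\Big]\ge-\Big(1+\frac1{2q}\Big)\mathcal E(y_t).$$
Combine this with (17) for $\Psi$, add the cost of the oracle, and use $2\eta^2\le1/32$. With $\mathsf C_t$ the cost of the step, we obtain
$$E\Big[\frac{A_t}q+\frac{h_t}{32}\|v_t-c_t\|^2+2^{1-k}\varpi\mathsf C_t\Big]\le\frac{\|u-c_t\|^2-E\|u-c_t^+\|^2}2+\gamma_\Psi+3\mathcal E(y_t).\tag{19}$$

**Summation.** Now let $\Phi$ be inner, and imagine the loop running for all $t$, independently of $J$. Every bounded process $G_t$ generated by the loop satisfies
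$$E\sum_{t=1}^JG_t=\kappa EG_J,\qquad E\sum_{t=1}^{J-1}G_t=(\kappa-1)EG_J.$$
Put $\iota=1-1/(\kappa-1)$. These identities, (15), $m(y)=0$ and the definition of $c_{t+1}$ give
$$E\sum_{t<J}A_t=2qE\mathcal L_\Phi(z),\qquad E\sum_{t<J}m(y_t)=(\kappa-1)Em(z),$$
$$E\sum_{t<J}\big(\|u-c_t\|^2-\|u-c_t^+\|^2\big)=2\|u-c\|^2-2E\|u-c^+\|^2-\iota E\|c^+-c\|^2.$$

The point $z$ is a convex combination of $y$ and the $v_t$. The weight of $v_t$ is at most $h_t$ times the value of $s$ drawn in step $t$. Let $h$ be the total weight of the $v_t$, and let $v$ be their weighted mean. By convexity and $\kappa\eta\le2$,
$$\begin{aligned}E\,h\|v-c\|^2&\le2\eta E\sum_{t<J}\big(h_t\|v_t-c_t\|^2+\|c_t-c\|^2\big)\\&\le2\eta E\sum_{t<J}h_t\|v_t-c_t\|^2+4\iota E\|c^+-c\|^2.\end{aligned}$$

Sum (19) over $t<J$ and divide by two. By the last display, the spare quadratic terms dominate $E\,h\|v-c\|^2/16$. The remaining error is at most
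$$4\Lambda q\big(\gamma_\Psi+3qn\tau+3q^{-10}Em(z)\big)\le\gamma_\Phi+\tfrac14Em(z),$$
since $\gamma_\Psi=\gamma_\Phi/(5\Lambda q)$. This proves (17). ∎

### E. Offline Problem

For $x\in\mathbb R^n$, let $\operatorname{rank}(x)\in[n]^n$ list the increasing ranks of its coordinates, with ties broken arbitrarily. Define
$$\operatorname{Sep}(x)=(1-n2^{-\Lambda/2})\mathrm{Proj}_{\mathcal C}(x)+2^{-\Lambda/2}\operatorname{rank}(x).$$
This point is a valid anchor for an outer model, and its distance from $\mathrm{Proj}_{\mathcal C}(x)$ is negligible. If $x$ has distinct coordinates, then $g(\operatorname{Sep}(x))=g(x)$.

---
**Algorithm 2** ZO minimisation with the kink oracle

Set $y=\operatorname{Sep}(x_0)$, $J_0=q^{10}$ and $\epsilon_i=2\sqrt n(1-\eta/4)^i$. For $i=0,1,\dots$, while $\epsilon_i>1/T$:

1. Put $R=\max\{\sqrt n,\|y-x_0\|\}$ and $\mathcal K=\{x\in\mathcal C:\|x-x_0\|\le R\}$.
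2. Use $F/\max\{1,\epsilon_i\}$ in place of $F$ during this stage. Compute $g(y)$ with $n$ evaluations.
3. Form the outer model $\Phi$ with anchor $y$, radius $\rho=\min\{1,\epsilon_i\}/q^4$ and $b=\omega\eta g(y)$.
4. Starting from $y_0=y$, obtain $y_{t+1}$ from $\mathrm{Step}(\Phi,y_t,x_0)$ for $t<2J_0$.
5. Choose $t$ uniformly in $\{J_0,\dots,2J_0-1\}$. Draw $s,\Xi$ and replace $y$ by $\operatorname{Sep}(y+s(y_t-y+\rho\Xi))$.

Return the level set of $r_0y/\sqrt n$ at a uniform threshold in $[0,1]$.

---

*Proof of Theorem 1.* Consider one stage and condition on its anchor $y$. The rescaled function still has Lipschitz bounds $1$ and $L$, so all the lemmas apply to it. For this function, define
$$\mathcal G(x)=\langle g(x),x-x^\ast\rangle\ge F(x)-F(x^\ast),\qquad\Gamma=\omega\mathcal G(y)+\Lambda R^2.$$

**Properties of the outer model.** Let $x\in\mathcal K$ and $y'=\ell_x(s)$. The point $y'$ is within $\ell_\infty$-distance $\theta\rho\|\Xi\|_\infty$ of $\mathcal C$, and $\omega\rho E\|\Xi\|_\infty\le\Lambda n/4$. Therefore
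$$\omega EF(y')\ge\omega F(x^\ast)-\Lambda n/4,\qquad|\langle\nabla\Phi(x)-b,x-y\rangle-m(x)|\le\Lambda n/2.\tag{20}$$
The first inequality gives
$$-\langle b,x-y\rangle=\omega E[D_F(y',y)+F(y)-F(y')]\le\omega ED_F(y',y)+\Gamma.$$
Moreover, $\omega ED_F(y',y)\le\theta m(x)$ and $\Phi(y)\le m(y)\le\Gamma$. Consequently,
$$\Phi(x)-\Phi(y)\ge-2\Gamma,\qquad\langle\nabla\Phi(x),x-y\rangle\ge m(x)/2-2\Gamma.\tag{21}$$

Since $\nabla\Phi(x)=\omega(Eg(y')-(1-\eta)g(y))$, we also have
$$\begin{aligned}\omega E\mathcal G(y')&\le(1-\eta)\omega\mathcal G(y)+\langle\nabla\Phi(x),y-x^\ast\rangle+\langle b,x-y\rangle+m(x)\\&\le(1-\eta)\omega\mathcal G(y)+\langle\nabla\Phi(x),x-x^\ast\rangle+\Lambda n/2.\end{aligned}\tag{22}$$
By (20) and (22), $\langle\nabla\Phi(x),x-x^\ast\rangle\ge-2\Gamma$.

We have $2^{\bar k}\le q$, $(5\Lambda)^{\bar k}\le q^2$ and $\tau\le q^{-6}$. So, with $m_t=Em(y_t)$, inequality (19) gives
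$$E[A_t+\varpi\mathsf C_t]\le qR^2+m_t/q^8\qquad\text{for every }u\in\mathcal K.\tag{23}$$

**Cost of a stage.** Take $u=y$, and put $V_t=EV(y_t)$ and $P_t=E\Phi(y_t)-\Phi(y)$. By (21) and convexity,
$$-2\Gamma\le P_t\le V_t,\qquad0\le m_t\le2V_t+4\Gamma.$$
With $Z_t=(1-\beta/2)V_t+2qP_t$, inequality (23) yields
$$Z_{t+1}+\tfrac\beta2V_{t+1}+\varpi E\mathsf C_t\le Z_t+q\Gamma.$$
Since $Z_0=0$ and $Z_t\le(1-\beta/2+2q)V_t$, induction gives $Z_t\le48\Lambda q^2\Gamma$. The lower bounds on $P_t$ and $V_t$ then give
$$|P_t|,\quad m_t,\quad\varpi E\mathsf C_t\ \le\ q^3\Gamma.\tag{24}$$

**Progress in a stage.** Now take $u=x^\ast$ and put $V_t^\ast=EV(y_t)\ge-2\Gamma$. By (23) and (24),
$$V^\ast_{t+1}\le(1-\beta)V_t^\ast+2q(P_t-P_{t+1})+qR^2+\Gamma/q^5.$$
Since $V_0^\ast\le2\omega n$, unrolling the first $J_0$ steps gives $V^\ast_{J_0}\le q^5\Gamma$. Over the next $J_0$ steps the terms $P_t$ telescope, so
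$$\frac1{J_0}\sum_{t=J_0}^{2J_0-1}V_t^\ast\le8\Lambda\big(qR^2+3\Gamma/q^5\big).$$
Substitute this into (22). The map $\operatorname{Sep}$ almost surely preserves $g$, so it increases $\omega E\mathcal G$ by at most $\Lambda n$. The new anchor $y^+$ therefore satisfies
$$\omega E\mathcal G(y^+)\le(1-\eta/2)\,\omega\mathcal G(y)+q^2R^2.\tag{25}$$

**All stages.** There are at most $q^2$ stages. Each increases $R$ by at most $\rho\|\Xi\|$ plus a negligible amount. This increment has root mean square at most $2\sqrt n/q^4$, so $ER^2\le4n$ throughout.

Let $\mathcal G_i$ be the value of $\mathcal G$ at the anchor of stage $i$, computed for $F$ without the rescaling in line 2. In that stage, $\omega\mathcal G(y)=q^4n\mathcal G_i/\epsilon_i$. Hence (25) gives
$$E\mathcal G_{i+1}\le(1-\eta/2)E\mathcal G_i+4\epsilon_i/q^2.$$
Since $\mathcal G_0\le2\sqrt n$ and $4/q^2\le\eta/4$, induction gives $E\mathcal G_i\le\epsilon_i$. The final anchor thus has expected error at most $1/T$, and rounding gives $Ef(S)\le f^\ast+\epsilon$.

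Finally, $E\Gamma\le2q^4n$ in every stage. By (24), the expected number of evaluations is at most
$$q^2\big(n+2J_0\cdot2q^7n/\varpi\big)=q^{O(1)}\,nT(1+LT).$$
Substituting the definitions of $T$ and $L$ gives (3). ∎

*Remark 1.* Run the algorithm with accuracy $\epsilon/4$, and stop it at four times the bound (3). By Markov's inequality, it returns an $\epsilon$-approximate minimiser with probability at least $1/2$. The best of $\lceil\log_2(1/\delta)\rceil$ independent runs succeeds with probability at least $1-\delta$.

## IV. ILLUSTRATIVE EXAMPLES

### A. Bounded Marginal Values

Suppose every marginal value of $f$ lies in $[-1,1]$, and the target is an error of $\delta$ per element. Take $L_0=r_0=\sqrt n$, $B=M=n$ and $\epsilon=\delta n$, with $n^{-1/2}\le\delta\le1$. Omitting logarithmic factors, the guarantees compare as follows.

| Method | Evaluations | At $\delta=n^{-1/4}$ |
|---|---|---|
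| Gaussian ZO method [1] | $n^2/\delta^2$ | $n^{5/2}$ |
| Cutting planes [3], [4] | $n^2$ | $n^2$ |
| Stochastic methods [6], [8] | $n/\delta^2$ | $n^{3/2}$ |
| Theorem 1 | $n^{1+o(1)}/\delta$ | $n^{5/4+o(1)}$ |

### B. Modular Functions

A standard example shows that the factor $n$ is needed. Let $f(S)=\langle v,\chi_S\rangle$, with $v$ uniform on the sphere of radius $L_0$. Each evaluation of $f^L$ is a linear measurement of $v$. By rotation invariance, the conditional mean of $v$ after $k$ adaptive measurements has expected squared norm at most $kL_0^2/n$. Hence
$$Ef(S)=E\langle v,\chi_S-\tfrac12\chi_{[n]}\rangle\ge-L_0\sqrt k/2,\qquad Ef^\ast=-\tfrac12E\|v\|_1\le-L_0\sqrt{n/(2\pi)}.$$
With $k\le n/4$, the expected error exceeds $L_0\sqrt n/7$. So, for $r_0=\sqrt n$ and any constant ratio $r_0L_0/\epsilon\ge7$, Theorem 1 is optimal up to a factor $n^{o(1)}$.

## V. CONCLUSIONS AND FUTURE WORK

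We have shown that $(nr_0L_0/\epsilon)^{1+o(1)}$ evaluations of the Lovász extension suffice for SFM when $1\le r_0L_0/\epsilon\le\sqrt n$. This is almost the square root of the bound in [1]. At higher accuracy the quadratic term in (3) dominates, and cutting-plane methods eventually become preferable. The powers of $q$ were not optimised, so the result is asymptotic. It remains to determine whether the quadratic term can be removed and whether the kink oracle can be implemented at similar cost from set values alone.
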